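\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclareMathOperator{\MGW}{MGW}
\DeclareMathOperator{\LGW}{LGW}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\dis}{d_{\mathrm{dis}}}
\newcommand{\Pio}{\Pi_{\mathrm{o}}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Weight Bounds for the Multi-marginal Approximation of the Linear Gromov--Wasserstein Distance on Finite Spaces}
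\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear Gromov--Wasserstein (GW) distance can be obtained from a three-marginal GW problem by sending a weight $\eps$ to zero. We determine how small this weight has to be. Consider finite spaces of diameter at most one whose distances and masses have a common denominator at most $L$, and a reference with at most $k$ points. We bound the approximation error by $L^{O(k^{3/2})}\eps$. For $k\ge230$ and $L\ge k^{16}$, the exponent is optimal up to a constant factor: projective planes give examples whose error stays above an absolute constant until $\eps$ drops below $L^{-\Omega(k^{3/2})}$. Along the way, we show that a finite bipartite graph occurs within the support of an optimal GW plan between finite metric spaces if and only if its girth is at least twelve. Optimal plans between $n$-point spaces therefore have $O(n^{6/5})$ atoms, and this order is attained.
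\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) distance \cite{Mem} compares two metric measure spaces by a non-convex quadratic program. To handle many spaces at once, Beier, Beinert, and Steidl \cite{BBSlin} carried the idea of linear optimal transport \cite{Wang} over to this setting. Their linear GW distance (LGW) first matches both inputs optimally to a reference space, and then minimizes the distortion between the inputs among all plans that respect such matchings.

In \cite{BB}, Beier and Beinert replace these two stages by a single multi-marginal GW problem \cite{BBSmulti}, in which the distortion between the inputs carries a small weight $\eps$. They prove that all accumulation points of its solutions for $\eps\to0$ are optimal for LGW. The corresponding statement for classical optimal transport is due to Nenna and Pass \cite{NP}. Both results rest on compactness and leave open how $\eps$ should be chosen.

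For finite spaces, some guidance comes from optimization. Sufficiently small perturbations of linear programs are exact \cite{MM}, and quadratic functions on polytopes grow at least quadratically away from their minimizers, with a constant depending on the instance \cite{LS}. A related error bound for the critical points of GW appears in \cite{Li}. The size of such constants depends on the dimension of the faces that can carry minimizers, and hence on the sparsity of optimal plans. Sparsity has been observed numerically \cite{CN}. For metrics of negative type, the GW functional is concave \cite{ML,SVP}, so some optimal plan is supported on a forest. We refer to \cite{Vay} for an account of this case and for examples without concavity in which no permutation is optimal. We are not aware of earlier sparsity bounds for general metrics, or of bounds on the required weight $\eps$.

In this paper, we settle the order of both quantities. Section~\ref{sec:girth} shows that the triangle inequality excludes cycles of length at most ten from the support of an optimal plan between finite spaces, and that it excludes no other subgraph. In Sections~\ref{sec:upper} and~\ref{sec:lower}, the spaces have diameter at most one and rational data with common denominator at most $L$, and the reference has at most $k$ points. We first prove the error bound $L^{O(k^{3/2})}\eps$. If $k\le5$, or if all three metrics are of negative type, then every $\eps<1/(10L^4)$ is even exact. Our main result is that nothing similar holds in general. For $k\ge230$ and $L\ge k^{16}$, reaching the fixed accuracy $1/200$ can require $\eps\le L^{-\Omega(k^{3/2})}$. Thus, in the worst case, data with $b$ digits call for a weight with $\Theta(k^{3/2}b)$ digits.

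\section{Linear and Multi-marginal Gromov--Wasserstein}

This section fixes the notation and recalls the result that we want to quantify. Throughout, a \emph{metric measure space (mm-space)} is a finite metric space with a fully supported probability measure. Let $\SS=(S,d_S,\sigma)$, $\XX=(X,d_X,\mu)$, and $\YY=(Y,d_Y,\nu)$ be mm-spaces. We identify measures with vectors and metrics with matrices, and we write $|\cdot|$ for the Euclidean norm. A metric $d$ is of \emph{negative type} if $u^\top d\,u\le0$ whenever the entries of $u$ sum to zero. For $\gamma,\gamma'\in\RR^{S\times X}$, set
\begin{align*}
F_{SX}(\gamma,\gamma')&\coloneqq\sum_{s,s',x,x'}\bigl(d_S(s,s')-d_X(x,x')\bigr)^2\gamma(s,x)\,\gamma'(s',x'),\\
C(\gamma)&\coloneqq\sum_{s,s',x,x'}d_S(s,s')\,d_X(x,x')\,\gamma(s,x)\,\gamma(s',x'),
\end{align*}
and $F_{SX}(\gamma)\coloneqq F_{SX}(\gamma,\gamma)$. Then $\GW^2(\SS,\XX)$ is the minimum of $F_{SX}$ over the set $\Pi(\sigma,\mu)$ of transport plans, and $\Pio(\SS,\XX)$ is the set of minimizers. Expanding the square gives
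\begin{equation}\label{eq:cross}
F_{SX}=\const-2C\quad\text{on }\Pi(\sigma,\mu),\qquad F_{SX}(v)=-2C(v)\quad\text{if $v$ has zero marginals}.
\end{equation}

For a three-plan $\pi\in\Pi(\sigma,\mu,\nu)$, we evaluate $F_{SX}$, $F_{SY}$, and $F_{XY}$ at the respective marginals, and we put
\[
\Delta(\pi)\coloneqq F_{SX}(\pi)+F_{SY}(\pi)-\GW^2(\SS,\XX)-\GW^2(\SS,\YY)\ge0.
\]
We call $\pi$ \emph{feasible} if $\Delta(\pi)=0$. The \emph{linear GW distance} and its \emph{multi-marginal approximation} are
\begin{align}
\LGW^2_\SS(\XX,\YY)&\coloneqq\min\{F_{XY}(\pi):\pi\text{ is feasible}\},\label{eq:LGW}\\
\MGW_\eps(\SS,\XX,\YY)&\coloneqq\min_{\pi\in\Pi(\sigma,\mu,\nu)}F_{SX}(\pi)+F_{SY}(\pi)+\eps F_{XY}(\pi).\label{eq:MGW}
\end{align}
The square in \eqref{eq:LGW} follows the convention of \cite{BBSlin}. In what follows, $\pi_\eps$ is an arbitrary minimizer of \eqref{eq:MGW}.

\begin{theorem}[Multi-marginal Approximation, \cite{BB}]\label{thm:BB}
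Each accumulation point of $\pi_\eps$ for $\eps\to0$ is a minimizer of \eqref{eq:LGW}.
\end{theorem}

We study the error $\err(\pi_\eps)\coloneqq\LGW^2_\SS(\XX,\YY)-F_{XY}(\pi_\eps)$. Every three-plan $\pi$ satisfies
\begin{equation}\label{eq:compare}
F_{XY}(\pi_\eps)+\Delta(\pi_\eps)/\eps\le F_{XY}(\pi)+\Delta(\pi)/\eps.
\end{equation}
Inserting a minimizer of \eqref{eq:LGW}, as in the proof of Theorem~\ref{thm:BB}, we obtain
\begin{equation}\label{eq:basic}
0\le\Delta(\pi_\eps)\le\eps\,\err(\pi_\eps).
\end{equation}

Finally, a collection of mm-spaces has \emph{height at most $L$} if all distances are at most one, and if there is a positive integer $N\le L$ such that all distances and point masses are integer multiples of $1/N$. Each of the spaces then has at most $N$ points.

\section{Supports of Optimal Plans}\label{sec:girth}

In this section, we view the support of a plan as a bipartite graph between $S$ and $X$ and determine which subgraphs it can have if the plan is optimal. The \emph{girth} of a graph is the length of a shortest cycle, and is infinite for a forest. A cycle through distinct points $s_i\in S$ and distinct points $x_i\in X$, indexed modulo $\ell$, has the \emph{cycle vector}
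\[
v=\sum_{i=1}^{\ell}\bigl(\delta_{(s_i,x_i)}-\delta_{(s_i,x_{i+1})}\bigr),
\]
whose marginals vanish.

We need the classical description of metrics on few points \cite{BD,DL}. A \emph{cut} is a function $d_U(s,s')\coloneqq|\one_U(s)-\one_U(s')|$, where $U$ is a non-empty proper subset. Every metric on at most four points is a non-negative combination of cuts. Every metric on five points is a non-negative combination of cuts and of path metrics of the graph $K_{2,3}$. The latter have the form $2\dis-d_U$ with $|U|=2$, where $\dis$ is the discrete metric.

\begin{lemma}[Short Cycles]\label{lem:cycle}
If $v$ is the vector of a cycle of length $2\ell\le10$, then $F_{SX}(v)<0$.
\end{lemma}

\begin{proof}
We restrict the metrics to the cycle and write $C(v)=C(d_S,d_X)$, which is bilinear in the two metrics. By \eqref{eq:cross}, we have to show $C(d_S,d_X)>0$.

Since $v$ has zero marginals, a cut $d_U$ on the points $s_i$ and a pseudometric $d$ on the points $x_i$ satisfy
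\[
C(d_U,d)=-2\,u^\top d\,u,\qquad u(x_i)\coloneqq\one_U(s_i)-\one_U(s_{i-1}).
\]
The non-zero entries of $u$ alternate between $1$ and $-1$, and there are two or four of them. If there are two, at $x$ and $x'$, then $C(d_U,d)=4d(x,x')$. If there are four, at $y_1,\dots,y_4$ in cyclic order, then
\begin{equation}\label{eq:four}
C(d_U,d)=2\sum_{j\bmod4}\bigl(d(y_{j-1},y_j)+d(y_j,y_{j+1})-d(y_{j-1},y_{j+1})\bigr).
\end{equation}
Hence $C$ is non-negative whenever its first argument is a cut, and by symmetry whenever its second argument is a cut. For $\ell=5$, we have $C(\dis,\dis)=|v|^2=10$ and $C(d_U,\dis)=2|u|^2\le8$, so that
\[
C(2\dis-d_U,2\dis-d_{U'})\ge40-16-16>0.
\]
Together, this yields $C(d_S,d_X)\ge0$.

Assume that equality holds. Then one of the two metrics, say $d_S$, is a positive combination of cuts. These cuts separate the points $s_i$, and each of them satisfies $C(d_U,d_X)=0$. Since $d_X$ is a metric, each associated $u$ has four non-zero entries. For $\ell\le3$, there is no such cut. For $\ell=4$, there is only one, which does not separate four points. For $\ell=5$, such a cut is determined by the index $i$ with $u(x_i)=0$. Separating five points takes at least three cuts, so two of these indices differ by two modulo five, say $i=0$ and $i=2$. All summands of \eqref{eq:four} vanish for both cuts. In particular,
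\[
d_X(x_1,x_3)=d_X(x_1,x_4)+d_X(x_3,x_4),\qquad d_X(x_1,x_4)=d_X(x_1,x_3)+d_X(x_3,x_4).
\]
This implies $d_X(x_3,x_4)=0$, a contradiction.
\end{proof}

For the converse, we force optimal plans onto a given graph by adding heavy auxiliary points, which we call anchors. Pinning a matching by auxiliary points is a familiar device in hardness reductions. Our version contains a switch with two positions, which is needed in Section~\ref{sec:lower}.

Let $(S_0,d_{S_0},\sigma_0)$ and $(X_0,d_{X_0},\mu_0)$ be mm-spaces with non-zero distances in $[1,6]$ and $k_0\coloneqq|S_0|\ge4$. We denote their GW functional by $F_0$. Fix a plan $\gamma^*\in\Pi(\sigma_0,\mu_0)$ with support $E$, a subset $P\subset S_0$, and
\[
M\coloneqq2k_0(k_0+1),\qquad0<t\le10^{-5}M^{-3}.
\]
The set of anchors is $A\coloneqq\{a_s:s\in S_0\}\cup\{a_+,a_-\}$. It carries a probability measure $\alpha$ with $\alpha(a_\pm)=1/4$, for which the masses $\alpha(a_s)$ run through $2/M,4/M,\dots,2k_0/M$. All masses are multiples of $1/M$. The only bijections of $A$ that preserve $\alpha$ are the identity $T_+$ and the transposition $T_-$ of $a_+$ and $a_-$.

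Let $f(s,a_s)\coloneqq1$, $f(s,a_+)\coloneqq\one_P(s)$, and $f\coloneqq0$ elsewhere on $S_0\times A$. Let $g\colon X_0\times A\to[0,1]$ be any function with
\begin{equation}\label{eq:g}
|g(x,a_s)-\one_E(s,x)|\le4Mt,\qquad g(x,a_\pm)\le4Mt.
\end{equation}
We define $\SS$ and $\XX$ by
\begin{align*}
S&\coloneqq S_0\sqcup A,&\sigma&\coloneqq t\sigma_0+(1-t)\alpha,&d_S(s,a)&\coloneqq4+f(s,a),\\
X&\coloneqq X_0\sqcup A,&\mu&\coloneqq t\mu_0+(1-t)\alpha,&d_X(x,a)&\coloneqq4+g(x,a).
\end{align*}
The distances within $S_0$ and $X_0$ are kept. Distinct anchors have distance one in both spaces, except that $d_X(a_-,a_s)\coloneqq2$ for all $s\in S_0$. The triangle inequality holds because non-zero distances within a part lie in $[1,6]$, and distances between the two parts lie in $[4,5]$.

\begin{lemma}[Anchors]\label{lem:anchor}
Every plan in $\Pio(\SS,\XX)$ has the form
\[
\gamma_\pm[\gamma_0]\coloneqq(1-t)(\id,T_\pm)_\#\alpha+t\gamma_0,
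\]
where $\gamma_0\in\Pi(\sigma_0,\mu_0)$ is supported in $E$. All plans of this form satisfy
\begin{equation}\label{eq:reduced}
F_{SX}(\gamma_\pm[\gamma_0])=\const+t^2F_0(\gamma_0)-t(1-t)\sum_{(s,x)\in E}\bigl(4\alpha(a_s)g(x,a_s)+\one_P(s)g(x,a_\pm)\bigr)\gamma_0(s,x),
\end{equation}
where the constant depends neither on $\gamma_0$ nor on the sign.
\end{lemma}

\begin{proof}
Let $\gamma$ be optimal. First, we show that $\gamma$ is close to $(\id,T_+)_\#\alpha$ or to $(\id,T_-)_\#\alpha$. Since $\gamma(A\times A)\ge1-2t$, the terms of $C(\gamma)$ involving a point outside $A$ sum to at most $36\cdot4t$. As $d_S$ is the discrete metric on $A$, we get
\[
(1-t)^2\alpha^\top d_X\alpha\le C(\gamma_+[\gamma^*])\le C(\gamma)\le144t+(1-t)^2\alpha^\top d_X\alpha-\sum_{a\in A}\;\sum_{\substack{b,b'\in A\\b\ne b'}}\gamma(a,b)\gamma(a,b').
\]
Let $Ta$ maximize $\gamma(a,\cdot)$ over $A$, and let $w_a\coloneqq\gamma(\{a\}\times A)\ge\alpha(a)-2t\ge1/M$. The inner sum is at least $w_a(w_a-\gamma(a,Ta))$, so $\sum_a(w_a-\gamma(a,Ta))\le144Mt$. The graph of $T$ therefore has mass at least $1-145Mt$. Because $\gamma(a,Ta)\le\alpha(a)$, it follows that
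\begin{equation}\label{eq:close}
\|\gamma-(\id,T)_\#\alpha\|_1\le290Mt.
\end{equation}
Taking second marginals gives $\|T_\#\alpha-\alpha\|_1\le290Mt+2t<1/M$, and hence $T_\#\alpha=\alpha$. Thus $T$ is a bijection, and $T\in\{T_+,T_-\}$.

Next, we examine the linearized cost $c(s,x)\coloneqq F_{SX}(\delta_{(s,x)},\gamma)$ on $S\times X$. By \eqref{eq:close}, it differs by at most $36\cdot290Mt$ from
\[
c_0(s,x)\coloneqq\sum_{a\in A}\alpha(a)\bigl(d_S(s,a)-d_X(x,Ta)\bigr)^2.
\]
For $a,b\in A$, $s\in S_0$, and $x\in X_0$, we introduce the potentials
\begin{align*}
\varphi(a)&\coloneqq-\alpha(a),&\psi(b)&\coloneqq\sum_{b'\in A}\alpha(b')(1-d_X(b,b'))^2,\\
\varphi(s)&\coloneqq\tfrac14\one_P(s)-\alpha(a_s),&\psi(x)&\coloneqq\sum_{b'\in A}\alpha(b')g(x,b')^2,
\end{align*}
all of which are at most one. Expanding the squares yields
\begin{align}
c_0(a,b)&=\varphi(a)+\psi(b)+2\alpha(a)\,d_X(b,Ta),\notag\\
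c_0(s,x)&=\varphi(s)+\psi(x)+2\alpha(a_s)\bigl(1-g(x,a_s)\bigr)-\tfrac12\one_P(s)\,g(x,Ta_+),\label{eq:c0}
\end{align}
whereas $c_0\ge4$ on $S_0\times A$ and on $A\times X_0$. Let $E'$ be the union of $E$ and the graph of $T$. Due to \eqref{eq:g}, the cost $c$ differs by at most $11000Mt$ from $\varphi\oplus\psi+\rho$, where $\rho=0$ on $E'$ and $\rho\ge4/M$ outside $E'$.

Suppose that $\gamma$ charges a pair outside $E'$. The plan $\gamma'\coloneqq(1-t)(\id,T)_\#\alpha+t\gamma^*$ has support $E'$, and $\gamma-\gamma'$ has zero marginals. The pair hence lies on a cycle along which the sign of $\gamma-\gamma'$ alternates. Let $v$ be the cycle vector with these signs. Its negative entries lie in $E'$, and it has at most $2|S|\le M$ non-zero entries. Consequently,
\[
\langle c,v\rangle\ge4/M-11000M^2t>0.
\]
For small $\lambda>0$, the plan $\gamma-\lambda v$ is then admissible and has smaller cost, which is impossible. So $\gamma$ is supported in $E'$ and has the stated form.

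Finally, the cost of $\gamma_\pm[\gamma_0]$ is $(1-t)^2F_{SX}((\id,T_\pm)_\#\alpha)+2t(1-t)\langle c_0,\gamma_0\rangle+t^2F_0(\gamma_0)$, where $c_0$ is formed with $T=T_\pm$. The first term is independent of the sign since $T_-$ is an isometry of $(A,d_S)$. Inserting \eqref{eq:c0} gives \eqref{eq:reduced}.
\end{proof}

\begin{theorem}[Supports of Optimal Plans]\label{thm:girth}
A finite bipartite graph is a subgraph of the support of an optimal GW plan between two finite mm-spaces if and only if its girth is at least twelve.
\end{theorem}

\begin{proof}
Let the support of a plan $\gamma$ contain a cycle of length at most ten with vector $v$. For small $\lambda>0$, both $\gamma\pm\lambda v$ are plans, and their average cost is $F_{SX}(\gamma)+\lambda^2F_{SX}(v)$. By Lemma~\ref{lem:cycle}, $\gamma$ is not optimal.

Conversely, let $E\subset S_0\times X_0$ have girth at least twelve. After adding pendant or disjoint edges, we may assume that no vertex is isolated and that $|S_0|\ge4$. Let $\gamma^*$ be uniform on $E$, with marginals $\sigma_0$ and $\mu_0$. For pairs at graph distance four, set $d_{S_0}\coloneqq2$ and $d_{X_0}\coloneqq1$. For all other pairs of distinct points, set $d_{S_0}\coloneqq1$ and $d_{X_0}\coloneqq2$.

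We claim that $F_0(v)=0$ for every $v$ that is supported in $E$ and has zero marginals. Subtracting constants from the metrics does not change $C(v)$, so
\[
C(v)=\sum_{e=(s,x)\in E}\;\sum_{e'=(s',x')\in E}\bigl(d_{S_0}(s,s')-1\bigr)\bigl(d_{X_0}(x,x')-2\bigr)v(e)v(e').
\]
The coefficient equals $2$ if $e=e'$. It equals $-1$ if both $s,s'$ and $x,x'$ have graph distance four, and it vanishes otherwise. In the second case, the two shortest paths together with $e$ and $e'$ have at most ten edges and hence form a tree. If the path in this tree with end edges $e$ and $e'$ has length $j$, then the two distances are $j-1,j-1$ for odd $j$ and $j,j-2$ for even $j$. Thus $j=5$. By the girth assumption, the ordered pairs with coefficient $-1$ therefore correspond one-to-one to the non-backtracking walks $e_1,\dots,e_5$ of length five. The values of $v$ at the continuations of a walk ending in $e_i$ sum to $-v(e_i)$. Summing over $e_5,e_4,e_3,e_2$ in turn, and then over the two orientations of $e_1$, we find $\sum v(e_1)v(e_5)=2|v|^2$. This proves the claim.

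For plans $\gamma_0$ supported in $E$, we thus have $F_0(\gamma_0)=\const+2\langle c^*,\gamma_0\rangle$ with $c^*(s,x)\coloneqq F_0(\delta_{(s,x)},\gamma^*)\in[0,4]$. We apply Lemma~\ref{lem:anchor} with $P=\emptyset$, $g(x,a_\pm)\coloneqq0$, and
\[
g(x,a_s)\coloneqq\one_E(s,x)\Bigl(1-\frac{t\,(4-c^*(s,x))}{2(1-t)\alpha(a_s)}\Bigr),
\]
which satisfies \eqref{eq:g}. In \eqref{eq:reduced}, the terms containing $c^*$ cancel, and the remaining ones depend only on $\sigma_0$. Hence all plans $\gamma_\pm[\gamma_0]$ are optimal, including $\gamma_+[\gamma^*]$.
\end{proof}

\begin{corollary}[Sparsity]
The largest number of atoms of an optimal GW plan between two mm-spaces with at most $n$ points is $\Theta(n^{6/5})$.
\end{corollary}

\begin{proof}
A graph with $m$ edges and at most $2n$ vertices has a subgraph of minimum degree $\delta\ge m/(2n)$. If the girth is at least twelve, the paths of length five from a fixed vertex have distinct endpoints, so $(\delta-1)^5\le2n$. For the lower bound, the generalized hexagons provide, for every prime $q$, a $(q+1)$-regular bipartite graph of girth twelve with $(q^6-1)/(q-1)$ vertices on each side \cite{Ben}. The anchors add $O(q^5)$ points, and Bertrand's postulate covers all large $n$.
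\end{proof}

The upper bound applies to every optimal plan. The plans that we constructed to attain it are not the only optimal ones for their spaces.

\section{Error Bounds}\label{sec:upper}

We now turn Lemma~\ref{lem:cycle} into a quantitative version of Theorem~\ref{thm:BB}. All constants implied by the $O$-notation are absolute. We start with a variant of the usual count for graphs without short cycles.

\begin{lemma}\label{lem:dim}
Let $E\subset S\times X$ have girth at least twelve, and let $|S|\le k$. Then the matrices that are supported in $E$ and have zero marginals form a space of dimension at most $k^{3/2}$.
\end{lemma}

\begin{proof}
Contract one edge at every non-isolated $x\in X$. The matrices in question are determined by their entries on the remaining edges, which form a multigraph on $S$. A cycle of length $\ell$ in this multigraph lifts to a cycle of length at most $2\ell$ in $E$. The multigraph is therefore simple and has no cycles of length three or four. Hence the degrees of the neighbors of any vertex sum to less than $k$, which gives $\sum_s\deg(s)^2\le k^2$. By the Cauchy--Schwarz inequality, there are at most $k^{3/2}/2$ edges.
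\end{proof}

We also use the following form of Hoffman's error bound \cite[Thm~10.5]{Sch}. Let $\Xi$ be an integer matrix with $\delta$ columns whose subdeterminants are at most $\beta$ in absolute value. If $\Xi\xi\le b$, and if the system $\Xi\xi'\le b'$ is solvable, then the latter has a solution with
\begin{equation}\label{eq:hoffman}
\|\xi-\xi'\|_\infty\le\delta\beta\,\|b-b'\|_\infty.
\end{equation}

\begin{lemma}[Growth]\label{lem:growth}
Let $\SS$ and $\XX$ have height at most $L$, and let $|S|\le k$. For $\gamma\in\Pi(\sigma,\mu)$, let $\theta(\gamma)$ be the $\ell_1$-distance from $\gamma$ to $\Pio(\SS,\XX)$. Then
\[
\theta(\gamma)^2\le L^{O(k^{3/2})}\bigl(F_{SX}(\gamma)-\GW^2(\SS,\XX)\bigr).
\]
If $k\le5$, or if both metrics are of negative type, then $\theta(\gamma)\le10L^4\bigl(F_{SX}(\gamma)-\GW^2(\SS,\XX)\bigr)$.
\end{lemma}

\begin{proof}
Let $N\le L$ be the common denominator. We may assume $N\ge2$ and $k=|S|\le N$, and we put $\kappa\coloneqq k^{3/2}$. The polytope $N\Pi(\sigma,\mu)$ has integer vertices. For $y=N\gamma$, we write $Q(y)\coloneqq N^4F_{SX}(\gamma)=y^\top\Lambda y$, where $\Lambda$ has integer entries in $[0,N^2]$. Let $Q_{\min}$ be the minimum of $Q$ on the polytope, and let $\dist(y)$ be the Euclidean distance to the set of minimizers. Then $\theta(\gamma)\le\dist(y)$. We call a face \emph{convex} if $Q$ is convex on it.

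\emph{Reduction to convex faces.} The directions of a face are the matrices with zero marginals that live on its support $E$. If $E$ contains a cycle of length at most ten, its vector $v$ satisfies $Q(v)\le-1\le-|v|^2/10$ by Lemma~\ref{lem:cycle}. Otherwise, the face has dimension $\delta\le\kappa$ by Lemma~\ref{lem:dim}. We collect the vectors of the fundamental cycles of a spanning forest of $E$ as the columns of a matrix $V$. They form a basis of the directions, and each has at most $2k$ non-zero entries. Thus $\|V\|^2\le N^4$, and $H\coloneqq V^\top\Lambda V$ is an integer matrix with $\|H\|\le N^8$. The product of the non-zero eigenvalues of $H$ is a non-zero integer, so each of them has absolute value at least $N^{-8\kappa}$. Altogether, every non-convex face has a direction $v\ne0$ with $Q(v)\le-\lambda|v|^2$, where $\lambda\coloneqq N^{-12\kappa}$.

The function $Q+\lambda|\cdot|^2$ is concave along $v$. Moving along $\pm v$, we can write any relatively interior point of the face as a convex combination of two points in faces of lower dimension. By induction, every $y$ is the mean of a random point $y'$ that takes finitely many values, all in convex faces, and satisfies
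\begin{equation}\label{eq:split}
\EE\,Q(y')+\lambda\,\EE|y'-y|^2\le Q(y).
\end{equation}
In particular, $Q_{\min}$ is attained on a convex face. Since $\dist(y)^2\le2\,\EE|y'-y|^2+2\,\EE\dist(y')^2$, it suffices to prove $\dist(y)^2\le N^{O(\kappa)}(Q(y)-Q_{\min})$ for $y$ in a convex face.

\emph{Convex faces.} Following the argument for rational solutions in \cite{Vav}, we choose a minimizer $y^*$ of $Q$ on the face that lies in a subface of least dimension. The matrix $H'$ of this subface is positive definite, since otherwise $Q$ would be constant on a segment from $y^*$ to its boundary. By Cramer's rule, $Dy^*$ is integral for $D\coloneqq\det H'\le N^{8\kappa}$, where $D\coloneqq1$ for a vertex. Hence $Q(y^*)$, and likewise $Q_{\min}$, is a fraction with denominator at most $N^{16\kappa}$. If these two numbers differ, then $Q-Q_{\min}\ge N^{-32\kappa}$ on the face, and the claim follows from $\dist(y)\le2N$.

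Otherwise, write $y=y^*+V\xi$ and $h\coloneqq V^\top\Lambda y^*$. Then
\[
\omega\coloneqq Q(y)-Q_{\min}=2h^\top\xi+\xi^\top H\xi,
\]
where both terms are non-negative. It follows that $0\le h^\top\xi\le\omega$ and $|H\xi|^2\le N^8\omega$. The system
\[
V\xi'\ge-y^*,\qquad H\xi'=0,\qquad Dh^\top\xi'=0
\]
is solved by $\xi'=0$, and every solution gives a global minimizer $y^*+V\xi'$. The vector $\xi$ solves the same system with right-hand sides $H\xi$ and $Dh^\top\xi$ in the two equations. All coefficients are integers. They are of size $N^{O(1)}$, apart from the row $Dh^\top$, whose entries are of size $N^{O(\kappa)}$. Since there are at most $\kappa$ columns, all subdeterminants are bounded by $N^{O(\kappa)}$. Now \eqref{eq:hoffman} yields $\dist(y)\le N^{O(\kappa)}(\omega+\sqrt\omega)$. As $\omega\le N^4$, the first assertion follows.

\emph{The case $k\le5$.} Here all cycles have length at most ten. The convex faces are thus the vertices, $Q_{\min}$ is an integer, and \eqref{eq:split} holds with $\lambda=1/10$. Let $p$ be the probability of a most likely value of $y'$, and let $y''$ be an independent copy of $y'$. Distinct vertices differ in at least four entries, so $\EE|y'-y|^2=\frac12\EE|y'-y''|^2\ge2(1-p)$. If the most likely vertex is optimal, then $Q(y)-Q_{\min}\ge(1-p)/5$ and $\theta(\gamma)\le2(1-p)$. If it is not, then $Q(y)-Q_{\min}\ge p+(1-p)/5\ge1/5$ and $\theta(\gamma)\le2$.

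\emph{Negative type.} By \eqref{eq:cross}, $Q$ is now negative semidefinite on matrices with zero marginals. So $Q_{\min}$ is attained at a vertex and is an integer. Any two vertices satisfy
\[
y_i^\top\Lambda y_j=\tfrac12\bigl(Q(y_i)+Q(y_j)-Q(y_i-y_j)\bigr)\ge Q_{\min}.
\]
Equality holds exactly if both are optimal and $y_i-y_j$ lies in the null space of the semidefinite form. This is an equivalence relation on the optimal vertices, and the convex hull of each class consists of minimizers. In all other cases, $y_i^\top\Lambda y_j\ge Q_{\min}+1$. Write $y$ as a convex combination of vertices, and let $p$ be the largest total weight of a class. Then $Q(y)-Q_{\min}\ge1-p$ and $\theta(\gamma)\le2(1-p)$.
\end{proof}

\begin{theorem}[Error Bound]\label{thm:upper}
Let $\SS$, $\XX$, and $\YY$ have height at most $L$, where $L\ge2$, and let $|S|\le k$. For all $\eps>0$, we have
\[
0\le\err(\pi_\eps)\le L^{O(k^{3/2})}\,\eps,
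\]
and the $\ell_1$-distance from $\pi_\eps$ to the feasible plans obeys the same bound. If $k\le5$, or if all three metrics are of negative type, then $\pi_\eps$ minimizes \eqref{eq:LGW} for every $\eps<1/(10L^4)$.
\end{theorem}

\begin{proof}
Let $\gamma$ and $\gamma'$ be the marginals of $\pi_\eps$ on $S\times X$ and $S\times Y$. Choose nearest optimal plans $\bar\gamma$ and $\bar\gamma'$, and set $\theta\coloneqq\|\gamma-\bar\gamma\|_1+\|\gamma'-\bar\gamma'\|_1$. On the support of $\pi_\eps$, we define
\[
\pi'(s,x,y)\coloneqq\pi_\eps(s,x,y)\min\Bigl\{1,\frac{\bar\gamma(s,x)}{\gamma(s,x)},\frac{\bar\gamma'(s,y)}{\gamma'(s,y)}\Bigr\}.
\]
This measure has mass at least $1-\theta/2$, and its two marginals are dominated by $\bar\gamma$ and $\bar\gamma'$. The two remainders have the same marginal on $S$. Gluing them and adding the result to $\pi'$, we obtain a feasible plan $\tilde\pi$ with $\|\tilde\pi-\pi_\eps\|_1\le\theta$. Since the integrand of $F_{XY}$ lies in $[0,1]$,
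\[
\err(\pi_\eps)\le F_{XY}(\tilde\pi)-F_{XY}(\pi')\le\theta.
\]
By \eqref{eq:basic}, we have $\Delta(\pi_\eps)\le\eps\theta$. Lemma~\ref{lem:growth} now gives $\theta^2\le L^{O(k^{3/2})}\eps\theta$, which is the first claim. In the two special cases, it gives $\theta\le10L^4\eps\theta$, and hence $\theta=0$.
\end{proof}

\section{Sharpness}\label{sec:lower}

In this section, we show that the exponent in Theorem~\ref{thm:upper} is optimal. The idea is to use a projective plane to produce a face of dimension $\Omega(k^{3/2})$ on which the GW functional is strictly convex. On this face, we realize a long tridiagonal quadratic form. The entries of the inverse of such a matrix decay exponentially away from the diagonal \cite{DMS}, and we let the corner entry decide the position of the switch in Lemma~\ref{lem:anchor}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k\ge230$ and $L\ge k^{16}$. There exist mm-spaces $\SS$, $\XX$, and $\YY$ of height at most $L$ with $|S|\le k$ and $|X|=|Y|\le k^{3/2}$ such that $\Pio(\SS,\XX)$ and $\Pio(\SS,\YY)$ are singletons and $\LGW^2_\SS(\XX,\YY)\ge1/100$, whereas every minimizer of \eqref{eq:MGW} satisfies
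\[
F_{XY}(\pi_\eps)\le L^{-1/3}\qquad\text{whenever}\qquad\eps\ge L^{-k^{3/2}/20000}.
\]
\end{theorem}

\begin{proof}
\emph{The plane.} Let $q\ge7$ be the largest prime with $4(q^2+q+1)+2\le k$. Bertrand's postulate gives $k<16q^2+8q+6\le18q^2$. Let $P$ and $B$ be the sets of points and lines of the projective plane over $\mathbb F_q$, and let $S_0\coloneqq P\sqcup B$. Let $X_0$ be the set of flags, i.e.\ of pairs $(p,l)$ with $p\in l$. These are the edges of the incidence graph on $S_0$. We have
\[
k_0=|S_0|=2(q^2+q+1)\ge114,\qquad m\coloneqq|X_0|=(q+1)k_0/2\ge q^3.
\]
Both sets carry the uniform measure. Let $E$ join every flag to its point and to its line, and let $\gamma^*$ be uniform on $E$. We set $t\coloneqq1/\lfloor\sqrt L\rfloor$. Since $M\le k^2/2$, we have $1/t\ge k^8\ge10^5M^3$, as required for Lemma~\ref{lem:anchor}.

Let $Z\subset\RR^{X_0}$ consist of all $u$ that sum to zero over the flags at each point and at each line. The plans supported in $E$ are exactly those given by
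\[
\gamma_u(p,x)=\frac{1+u(x)}{2m},\qquad\gamma_u(l,x)=\frac{1-u(x)}{2m},\qquad x=(p,l),
\]
with $u\in Z$ and $\|u\|_\infty\le1$.

The collineations of the plane act transitively on points, on lines, and on flags. Each edge of the incidence graph thus lies in a fraction $6/m$ of its cycles of length six, and each vertex in a fraction $6/k_0$. For $i<m/72$, we have $36i/m+36/k_0<1$. We can therefore greedily choose $r\coloneqq\lceil m/72\rceil$ pairwise edge-disjoint cycles of length six such that consecutive ones are vertex-disjoint. Assigning alternating signs to their edges gives vectors $z_1,\dots,z_r\in Z$ with disjoint supports and $|z_i|^2=6$. The matrix
\[
W\coloneqq\sum_{i=1}^{r-1}\bigl(z_iz_{i+1}^\top+z_{i+1}z_i^\top\bigr)
\]
has entries in $\{0,\pm1\}$ and vanishes on all pairs of flags that share a point or a line.

\emph{The metrics.} Distinct elements of $S_0$ get distance $1$ if both are points or both are lines, and distance $5$ otherwise. Let $R_P$ and $R_B$ be the zero-one matrices indicating that two distinct flags share their point and their line, respectively. The entry of $R_PR_B+R_BR_P$ at $((p,l),(p',l'))$ vanishes unless $p\ne p'$ and $l\ne l'$. In that case, it counts how many of the relations $p\in l'$ and $p'\in l$ hold, which is at most one. With the all-ones vector $\one$, we define
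\[
d_{X_0}\coloneqq3(\one\one^\top-I)+2(R_PR_B+R_BR_P)+\frac t{24}W.
\]
The off-diagonal entries lie in $[3-t,5+t]$, so this is a metric. It equals $3$ on distinct flags that share a point or a line.

\emph{The functional.} Draw $s$ and $s'$ independently from the conditional distributions of $\gamma_u$ at two distinct flags $x$ and $x'$. The mean of $d_{S_0}(s,s')$ is $3-2u(x)u(x')$ minus the probability of $s=s'$. Hence
\[
m^2C(\gamma_u)=\const-2\,u^\top d_{X_0}u-\tfrac34(\one+u)^\top R_P(\one+u)-\tfrac34(\one-u)^\top R_B(\one-u).
\]
For $u\in Z$, we have $\one^\top u=0$ and $R_Pu=R_Bu=-u$. It follows that $u^\top d_{X_0}u=|u|^2+\frac t{24}u^\top Wu$, and that each of the last two quadratic forms equals $qm-|u|^2$. Decompose $u=\sum_i\xi_iz_i+u^\perp$ with $u^\perp$ orthogonal to all $z_i$. Let $G$ be the tridiagonal $r\times r$ matrix with diagonal entries $1$ and adjacent entries $t$. By \eqref{eq:cross},
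\[
m^2F_0(\gamma_u)=\const+|u|^2+\tfrac t6u^\top Wu=\const+|u^\perp|^2+6\,\xi^\top G\xi.
\]

\emph{The switch.} We construct $\SS$ and $\XX$ as in Lemma~\ref{lem:anchor}, using the point set $P$ and
\[
g(x,a_s)\coloneqq\one_E(s,x),\qquad g(x,a_\pm)\coloneqq\frac tm\bigl(1+z_1(x)\pm z_r(x)\bigr).
\]
Then \eqref{eq:reduced} becomes
\begin{equation}\label{eq:switch}
F_{SX}(\gamma_\pm[\gamma_u])=\const+\frac{t^2}{m^2}\Bigl(|u^\perp|^2+6\,\xi^\top G\xi-3(1-t)(\xi_1\pm\xi_r)\Bigr),
\end{equation}
where the constant is independent of $u$ and of the sign. For each sign, the unique minimizer over $Z$ is given by $u^\perp=0$ and $\xi=\frac{1-t}4G^{-1}(e_1\pm e_r)$. It is admissible because $\|u\|_\infty\le1/(4(1-2t))<1$. The minimal value of the bracket is $-\frac38(1-t)^2(e_1\pm e_r)^\top G^{-1}(e_1\pm e_r)$. The optimal costs for the two signs therefore differ by
\[
\Gamma\coloneqq\frac{3t^2(1-t)^2}{2m^2}\,\bigl|(G^{-1})_{1r}\bigr|.
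\]
Cramer's rule gives $|(G^{-1})_{1r}|=t^{r-1}/\det G>0$, and the Neumann series bounds this entry by $(2t)^{r-1}/(1-2t)$. Thus
\[
0<\Gamma\le t\,(2t)^r.
\]
In particular, the optimal plan between $\SS$ and $\XX$ is unique. We denote its sign by $\varsigma$.

Let $\YY$ be defined like $\XX$, but with the functions $g(\cdot,a_+)$ and $g(\cdot,a_-)$ exchanged. This does not affect $\SS$ or the distances between anchors, and it replaces $\xi_1\pm\xi_r$ by $\xi_1\mp\xi_r$ in \eqref{eq:switch}. The unique optimal plan between $\SS$ and $\YY$ hence has sign $-\varsigma$, and the best plan of sign $\varsigma$ costs $\Gamma$ more.

\emph{The two estimates.} Every feasible three-plan puts mass $(1-t)\alpha(a)$ on $(a,T_\varsigma a,T_{-\varsigma}a)$ for each $a\in A$. The transposition $T_-$ changes $d_X$ by one on all pairs formed by one of $a_\pm$ and some $a_s$. These pairs have $\alpha\otimes\alpha$-measure $1/2$. We now divide all three metrics by six, which changes no minimizer and makes all diameters at most one. Afterwards,
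\[
\LGW^2_\SS(\XX,\YY)\ge\frac{(1-t)^2}{72}\ge\frac1{100}.
\]
On the other hand, let $\pi$ be a gluing of the best plans of sign $\varsigma$ from $\SS$ to $\XX$ and to $\YY$. Then $\Delta(\pi)=\Gamma/36$. Moreover, $\pi$ matches the anchors of $\XX$ and $\YY$ isometrically, so $F_{XY}(\pi)\le1-(1-t)^2\le2t$. By \eqref{eq:compare},
\[
F_{XY}(\pi_\eps)\le2t+\Gamma/\eps\le3t\qquad\text{for all}\qquad\eps\ge(2t)^r.
\]
Here $3t\le6/\sqrt L\le L^{-1/3}$ and $r\ge(k/18)^{3/2}/72\ge k^{3/2}/5500$. This range of $\eps$ thus contains the one in the statement.

It remains to check the sizes. We have $|S|=2k_0+2\le k$ and $|X|=|Y|=m+k_0+2\le k^{3/2}$. All distances and masses are multiples of $1/N$ for $N\coloneqq144\,mM/t$, and $N\le144M^2/t\le t^{-2}\le L$.
\end{proof}

For $k\ge230$ and $L\ge k^{16}$, the two theorems match. The best constant $K$ for which $\err(\pi_\eps)\le K\eps$ holds on all instances of height at most $L$ with $|S|\le k$ is $L^{\Theta(k^{3/2})}$. Likewise, the threshold below which $\eps$ guarantees the accuracy $1/200$ on these instances is $L^{-\Theta(k^{3/2})}$.

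\begin{remark}
The linear order in $\eps$ cannot be improved either, so there are finite instances for which no small weight is exact. Take $\SS$ and $\XX$ from the last proof before rescaling. Let $\YY$ arise from $\SS$ by decreasing $d_S(p,a_+)$ by a small $\eta>0$ for all $p\in P$. The space $\SS$ has no non-trivial measure-preserving isometry, so the optimal plans from $\SS$ to $\YY$ tend to the identity plan as $\eta\to0$. For $\eta=0$, the gradient of $F_{SY}$ at the identity plan vanishes on the diagonal and is positive elsewhere. Hence the identity plan is the unique optimal one for small $\eta$.

Consider the three-plans obtained from $\gamma_\varsigma[\gamma_u]$ by setting $y=s$. On them, $F_{XY}-F_{SX}$ equals a constant plus $\eta\,t^2(1-t)\langle z_1+\varsigma z_r,u\rangle/(2m^2)$. Thus $F_{XY}$ has a non-zero gradient at the optimal $u$, which is an interior point, while $\Delta$ grows only quadratically by \eqref{eq:switch}. Moving $u$ by a small multiple of $\eps$ and applying \eqref{eq:compare}, we obtain $\err(\pi_\eps)\ge c\,\eps$ for some $c>0$ and all small $\eps$.
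\end{remark}

\end{document}
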